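# The Approximation Threshold of Probabilistic $k^m$-Anonymization over a Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued dataset is $k^m$-anonymous if any $m$ items of an individual are shared by at least $k$ records. Acs, Achara and Castelluccia required this only with probability $\sigma$, and gave a scalable algorithm with no utility guarantee. We determine how close to the optimal utility an efficient algorithm can come when items are generalized along a hierarchy and the error is additive over the released regions.

Let $1/2\le\sigma<1$ and $L=\ln\frac1{1-\sigma}$, and suppose that each itemset must be protected with probability $\sigma$ over the coins of the anonymizer. For fixed $m$, the best polynomial-time approximation ratio for the expected error is $(1+o(1))\,m/\ln(m/L)$ as $m/L\to\infty$. For exact $k^m$-anonymity it is $m$. The lower bounds use the recently announced proof of the Unique Games Conjecture. For priors that can be sampled, we reach the same ratio up to a constant factor in time polynomial in $m$, measured against the optimum whose failure probability is a constant factor smaller. If arbitrary contiguous regions replace the hierarchy and $m$ is large enough, even the ratio $n^{1-\varepsilon}$ is NP-hard on $n$ records.

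## I. INTRODUCTION

Many datasets store a set of items per person, such as the cell towers that a subscriber has used. A handful of these items is often enough to single out a record [7]. The model of $k^m$-anonymity [22] addresses this threat by coarsening items until every combination of at most $m$ of them matches either no record or at least $k$ records.

The number of such combinations is exponential in $m$. Acs, Achara and Castelluccia [1] therefore asked only that the itemset known to the adversary be protected with probability $\sigma$. Their goal was the generalization of least error under this constraint. Their algorithm samples itemsets and repairs violations greedily, and they point out that its output need not be close to the optimum. This leaves two questions. How close to the optimum can an efficient anonymizer get? And does the relaxation help with optimization, or only with verification?

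We answer both for hierarchies. For every fixed $\sigma\in[1/2,1)$, the relaxation lowers the best approximation ratio from $m$ to $(1+o(1))\,m/\ln m$. The gain fades gradually as the guarantee is tightened. At failure probability $\exp(-m^c)$, where $0<c<1$, the best ratio is $(1+o(1))\,m/((1-c)\ln m)$.

**Contributions:** Throughout, for $1/2\le\sigma<1$, we write
$$\delta=1-\sigma,\qquad L=\ln(1/\delta),\qquad \rho=\frac{m}{\ln(m/L)},$$
and $o(1)$ refers to $m/L\to\infty$. The first three results assume a hierarchy and an additive error.

1) We give an anonymizer that protects *every* itemset with probability $\sigma$. Its expected error is within $(1+o(1))\rho$ of the best such anonymizer, for the same $k$, $m$ and $\sigma$ (Theorem 1). The ratio does not depend on $k$, the data or the depth of the hierarchy. The running time is polynomial for fixed $m$.

2) In the setting of [1], where priors are given by samplers, we compute a single $\sigma$-$k^m$-anonymous generalization in time polynomial in the input size, $m$ and $1/\delta$. Its error is within about $\rho/(1-\lambda)$ of the optimum for failure probability $\lambda\delta$, for any fixed $\lambda<1$ (Theorem 2).

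3) Using the Unique Games Theorem [21], we show that $\rho$ is optimal in Theorem 1, including the leading constant. This holds even for $k=2$ and even if only the uniform prior of [1] must be resisted (Theorem 3).

4) For the contiguous regions and geographic error used in the experiments of [1], the ratio $n^{1-\varepsilon}$ is NP-hard for all large enough fixed $m$, even when the towers lie on a line (Theorem 4). Some restriction such as a hierarchy is therefore necessary.

## II. RELATED WORK

Terrovitis et al. [22], [23] introduced $k^m$-anonymity, with an exhaustive optimal algorithm and several heuristics. The methods of [16] and [1] need no hierarchy and are also heuristic. We know of no earlier approximation algorithm or hardness of approximation for the probabilistic model.

Approximation algorithms are known for $k$-anonymity of tables [17], [2], of set-valued records [19] and of a single geographic attribute [8]. Those problems ask for a grouping of records. In our problem, different itemsets of one record can be hidden by different records.

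Exact $k^m$-anonymization over a hierarchy is a strict monotone constraint satisfaction problem in the sense of Kumar et al. [15], who proved that linear programming is optimal for such problems under the Unique Games Conjecture [12]. Its threshold $m$ is essentially that of hypergraph vertex cover [14], and we include it only for comparison. These results concern constraints that may never fail.

We use several known tools. The strengthening of our linear program and the way we solve it follow the knapsack-cover method of Carr et al. [6]. The tail bound in Lemma 1 is Janson's argument [10]. The lower bound uses the long-code framework of [13], a predicate modelled on the tribes function [5], and the principle that low-influence functions only see pairwise marginals [18], [4].

## III. MODEL

A dataset consists of non-empty records $D_1,\dots,D_n\subseteq\mathbb I$, where $n\ge k$ and repetitions are allowed. Let $\Omega_\ell$ be the set of $\ell$-itemsets contained in some record, and let $\Omega=\Omega_1\cup\dots\cup\Omega_m$.

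A *hierarchy* is a rooted tree whose leaves are the items and whose inner nodes have at least two children. We identify a node with its set of leaves. A *cut* $R$ is a set of nodes, called regions, that partitions $\mathbb I$. The release replaces each item $i$ by its region $R(i)$. The error is
$$\mathrm{err}(R)=\sum_{t\in R}e(t),$$
where the rationals $e(t)\ge0$ are part of the input. The geographic error of [1] has this form, with $e(t)$ proportional to the total distance from the visits in $t$ to the centre of $t$.

Record $v$ *matches* an itemset $x$ if $D_v$ meets $R(i)$ for every $i\in x$. Let $t(i,v)$ be the lowest node that contains $i$ and meets $D_v$. Then $v$ matches $x$ exactly when $R(i)\supseteq t(i,v)$ for all $i\in x$. The cut *protects* $x$ if at least $k$ records match $x$. It is *$k^m$-anonymous* if it protects all of $\Omega$.

**Definition 1 ([1])** Let $B_\ell$ be a distribution on $\Omega_\ell$. A cut is *$\sigma$-$k^m$-anonymous for $B_1,\dots,B_m$* if, for each $\ell\le m$, it protects $x\sim B_\ell$ with probability at least $\sigma$.

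A publisher may not know the priors, so we also consider the following version.

**Definition 2** A random cut is *prior-free $\sigma$-$k^m$-anonymous* if it protects each $x\in\Omega$ with probability at least $\sigma$. The least expected error of such a random cut is $\mathrm{OPT}_\sigma$.

Equivalently, the attack succeeds with probability at most $\delta$ under every prior. Here the probability includes the coins of the anonymizer, and the adversary's itemset must not depend on them.

## IV. ROUNDING FOR ANONYMITY

We relax the cut to a fractional one, scale it up, and round it at random. A given record may match $x$ with very small probability. We show that the relaxation supplies so many nearly independent candidates that $k$ of them match nevertheless.

### A. Linear relaxation

A *fractional cut* is a vector $z\ge0$ on the nodes with $\sum_{t\ni i}z_t=1$ for each item $i$. Its error is $e\cdot z$. A variable $q_x\in[0,1]$ describes the extent to which $x$ is protected.

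Let $F$ be a set of fewer than $k$ records and put $r=k-|F|$. The system $\Pi(x,F)$ asks for numbers $\mu_v,g_{v,t}\ge0$, for $v\notin F$, such that
$$\sum_v\mu_v=rq_x,\qquad \mu_v\le\sum_{t\supseteq t(i,v)}g_{v,t}\quad(i\in x),\qquad g_{v,t}\le z_t,\qquad \sum_v g_{v,t}\le rz_t .$$

Suppose $z$ is the indicator of a cut that protects $x$, and $q_x=1$. Choose $r$ matching records outside $F$ and give them $\mu_v=1$ and $g_{v,t}=z_t$, with all other values zero. This solves $\Pi(x,F)$. For $q_x=0$ the zero solution works. By convexity, for any random cut, all the systems are feasible at $z_t=\Pr[t\in R]$ and $q_x=\Pr[R\text{ protects }x]$. They remain feasible if $q_x$ is lowered.

### B. Rounding a fractional cut

Let $t^+$ be the parent of $t$. Quantities indexed by the parent of the root are zero.

> **Algorithm 1** Round$(z,\beta)$, where $\beta\ge1$
> 1. Put $y_t=\sum_{t'\supseteq t}z_{t'}$ and $p_t=\min(1,\beta y_t)$.
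> 2. Mark each node $t$ with $p_{t^+}<1$ independently, with probability $(p_t-p_{t^+})/(1-p_{t^+})$.
> 3. Return the set $R$ of topmost marked nodes.

Some node at or above $t$ is marked with probability exactly $p_t$. Leaves have $p_t=1$, so $R$ is a cut. Also $\Pr[t\in R]=p_t-p_{t^+}\le\beta z_t$, so
$$\mathbb E\,\mathrm{err}(R)\le\beta\,(e\cdot z).\tag{1}$$

Call $t$ *sure* if $p_t=1$. Let $F(x)$ be the set of records $v$ for which $t(i,v)$ is sure for every $i\in x$. These records always match $x$. We call $(z,q)$ *admissible for $x$* if $|F(x)|\ge k$ or $\Pi(x,F(x))$ is feasible.

### C. A sufficient condition for protection

For $0<\eta\le1/2$, consider the condition
$$8e^{w+1}(w+1)^4\ln(1/\eta)\le m.\tag{2}$$

**Lemma 1** *Let the integer $w\ge1$ satisfy (2). Let $\nu$ be a finitely supported distribution on $(0,1]^m$ with $\nu\{a:a_j\le s\}\le sw/m$ for all $j$ and all $0<s<1$. If $U$ is uniform on $[0,1]^m$, then with probability at least $1-\eta$,*
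$$\nu\{a:\ U\le a\text{ coordinatewise}\}\ge w/m.$$

*Proof:* Let $V(a)=\prod_ja_j=\Pr[U\le a]$. Then
$$\mathbb E_\nu[-\ln V]=\sum_j\int_0^1\nu\{a_j\le s\}\frac{ds}{s}\le w.$$
By Markov's inequality, $G=\{a:V(a)\ge e^{-w-1}\}$ has $\nu(G)\ge1/(w+1)$. Put
$$c_a=\frac{\nu(a)}{\nu(G)V(a)},\qquad W=\sum_{a\in G}c_a\mathbf 1[U\le a].$$
Then $\mathbb EW=1$ and $\nu\{a:U\le a\}\ge We^{-w-1}/(w+1)$. By (2), the last quantity is at least $w/m$ when $W\ge1/2$.

Write $a\sim a'$ if some $j$ has both $a_j<1$ and $a'_j<1$. Two independent samples from $\nu$ satisfy $a\sim a'$ with probability at most $m(w/m)^2$. Hence, summing over $a,a'\in G$,
$$\sum_{a\sim a'}c_ac_{a'}\Pr[U\le a,\ U\le a']\le\Delta:=e^{w+1}(w+1)^4/m.$$

Let $\Psi(s)=\mathbb Ee^{-sW}$ for $s\ge0$. For $a\in G$ split $W=W_a+W'_a$, where $W_a$ collects the terms with $a'\sim a$. Conditioned on $U\le a$, the coordinates of $U$ are still independent and $W'_a$ keeps its law. Both $e^{-sW_a}$ and $e^{-sW'_a}$ increase with $U$, so Harris's inequality gives
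$$\mathbb E[e^{-sW}\mid U\le a]\ge\mathbb E[e^{-sW_a}\mid U\le a]\;\mathbb Ee^{-sW'_a}\ge\big(1-s\,\mathbb E[W_a\mid U\le a]\big)\Psi(s).$$
Multiplying by $c_aV(a)$ and summing gives $-\Psi'(s)\ge(1-s\Delta)\Psi(s)$. Thus $\Psi(s)\le\exp(-s+s^2\Delta/2)$. At $s=1/(2\Delta)$ we obtain $\Pr[W\le1/2]\le e^{s/2}\Psi(s)\le e^{-1/(8\Delta)}\le\eta$. ∎

Let $w$ be the largest integer $w\ge2$ satisfying (2), or $w=1$ if there is none. Put $\alpha(\eta)=m/w$ and $\alpha(0)=m$. Always $\alpha(\eta)\le m$. If $\ln(1/\eta)\le L+\ln m+O(1)$, then $w\ge(1-o(1))\ln(m/L)$, so
$$\alpha(\eta)\le(1+o(1))\rho.\tag{3}$$

**Lemma 2** *Let $0\le\eta\le1/2$, $0<\theta\le1$ and $\beta=\alpha(\eta)/\theta$. If $(z,q)$ is admissible for $x\in\Omega$ and $q_x\ge\theta$, then Round$(z,\beta)$ protects $x$ with probability at least $1-\eta$.*

*Proof:* Assume $r=k-|F(x)|\ge1$, since otherwise $x$ is always protected. Take a solution of $\Pi(x,F(x))$.

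*A random witness.* Draw $v\notin F(x)$ with probability $\mu_v/(rq_x)$. Then draw $\omega$ uniformly from $(0,\mu_v]$ and let
$$K=\Big\{t:\ \sum_{t'\supsetneq t}g_{v,t'}<\omega\le\sum_{t'\supseteq t}g_{v,t'}\Big\}.$$
The set $K$ is an antichain, and it contains a node at or above $t(i,v)$ for each $i\in x$. Moreover,
$$\Pr[t\in K]\le\sum_v\frac{g_{v,t}}{rq_x}\le\frac{z_t}{\theta}.\tag{4}$$
Each $v\notin F(x)$ has a node $t(i,v)$ that is not sure, so $\mu_v\le y_{t(i,v)}<1/\beta$. Therefore
$$\Pr[v\text{ is drawn}]<\frac{1}{\beta r\theta}=\frac{w}{mr}.\tag{5}$$

*Reduction to paths.* Consider the nodes that are not sure and contain an item of $x$. Assign each to the first item of $x$ that it contains. This splits them into $m$ disjoint vertical paths $\pi_1,\dots,\pi_m$, some possibly empty. The antichain $K$ meets each path at most once. It meets at least one path, because $v\notin F(x)$.

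Each path has total $z$-weight below $1/\beta$. By (4), $K$ meets some path with probability less than $m/(\beta\theta)=w$. For $w=1$ this is a contradiction, so in that case $x$ is always protected. From now on $w\ge2$, and (2) holds.

For $t\in\pi_j$, let $E_t$ be the event that a node of $\pi_j$ at or above $t$ is marked. If $p_0$ is the value of $p$ at the parent of the top of $\pi_j$, then
$$b(t):=\Pr[E_t]=\frac{p_t-p_0}{1-p_0}\ge p_t-p_0=\beta\sum_{t'\in\pi_j,\ t'\supseteq t}z_{t'}.\tag{6}$$
These events are nested along a path and independent between paths. We may thus write $E_t=\{U_j\le b(t)\}$ with $U$ uniform on $[0,1]^m$.

*Applying Lemma 1.* Put $a_j=b(t)$ if $K\cap\pi_j=\{t\}$, and $a_j=1$ if $K$ misses $\pi_j$. By (4) and (6), $a_j>0$ almost surely. For $s<1$, the nodes of $\pi_j$ with $b(t)\le s$ form a top segment, whose $z$-weight is at most $s/\beta$ by (6). Then (4) gives $\Pr[a_j\le s]\le s/(\beta\theta)=sw/m$.

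By Lemma 1, with probability at least $1-\eta$ over the marks, the witnesses with $U\le a$ have total probability at least $w/m$. For such a witness, every node of $K$ that contains an item of $x$ has a marked node at or above it. Hence its record $v$ matches $x$. By (5), more than $r$ distinct records outside $F(x)$ arise in this way, so $x$ is protected. ∎

## V. ANONYMIZATION ALGORITHM

### A. Operation

Given a list $X$ of itemsets and a scale $\beta$, consider the following program. Minimize $e\cdot z$ over fractional cuts, subject to some explicit linear constraints on $q$ and to the feasibility of $\Pi(x,F)$ for all $x\in X$ and all $F$.

There are exponentially many sets $F$, but Lemma 2 uses only $F(x)$. Following [6], we run the ellipsoid method on $(z,q)$ with a bound on the objective. At the current point we check the explicit constraints. We then test $\Pi(x,F(x))$ by linear programming for each $x\in X$ with $|F(x)|<k$. If a test fails, Farkas' lemma gives a separating inequality of polynomial size that is valid for the whole program. If all tests pass, we stop.

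A search over the objective bound thus finds, in time polynomial in the input size and $|X|$, a point that is admissible for every $x\in X$ and whose error is at most the optimum of the program.

**Theorem 1** *For any hierarchy, additive error and rational $1/2\le\sigma<1$, one can sample a prior-free $\sigma$-$k^m$-anonymous cut with expected error at most $(1+o(1))\rho\cdot\mathrm{OPT}_\sigma$. The time is polynomial in the input size and $|\Omega|$, and so is polynomial for fixed $m$.*

*Proof:* Take $X=\Omega$, the constraints $q_x=\sigma$, and $\eta=\delta/m$, $\beta=\alpha(\eta)/\sigma$. By Section IV-A, the point found has $e\cdot z\le\mathrm{OPT}_\sigma$.

With probability $\sigma/(1-\eta)$ return Round$(z,\beta)$. Otherwise return a cut of least error, found by dynamic programming on the tree. By Lemma 2, each itemset is protected with probability at least $\sigma$. By (1), the expected error is at most $\big(\alpha(\eta)/(1-\eta)+1\big)\mathrm{OPT}_\sigma$. Now apply (3). ∎

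The second branch may release the data unprotected, and it serves only to attain the sharp constant. A publisher should always round. This costs a factor $1/\sigma$ in the bound and raises the protection probability to $1-\delta/m$.

### B. Time polynomial in $m$

For given priors we replace $\Omega$ by a sample, as in [1]. The uniform prior on $\Omega_\ell$ can be sampled exactly in expected polynomial time by the method of [11].

**Theorem 2** *Fix $\varepsilon>0$ and $0\le\lambda<1-3\varepsilon$. Suppose we are given a hierarchy, an additive error, $1/2\le\sigma<1$, and samplers for $B_1,\dots,B_m$. Let $\mathrm{OPT}^*$ be the least error of a cut that is $(1-\lambda\delta)$-$k^m$-anonymous for these priors. With probability at least $1-p$, one can find a $\sigma$-$k^m$-anonymous cut of error at most*
$$\frac{1+\varepsilon}{1-\lambda-3\varepsilon}\cdot\min\{m,\ (1+o(1))\rho\}\cdot\mathrm{OPT}^*,$$
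*in time polynomial in the input size, $m$, $1/\delta$ and $\ln(1/p)$.*

*Proof:* Draw $O\big((|\mathbb I|+\ln(m/p))/(\varepsilon\delta)^2\big)$ samples from each $B_\ell$. There are at most $2^{|\mathbb I|}$ cuts. By Hoeffding's inequality, with probability $1-p/2$, every cut has empirical failure rates within $\varepsilon\delta$ of its true ones. Assume this holds.

Let $X$ consist of the samples. For each $\ell$, require the average of $1-q_x$ over the $\ell$-th sample to be at most $(\lambda+\varepsilon)\delta$. The program then has value at most $\mathrm{OPT}^*$. Put
$$\theta=1-\lambda-3\varepsilon,\qquad\eta=\varepsilon^2\delta/(4m),\qquad\beta=\alpha(\eta)/\theta.$$
In each sample, the fraction with $q_x<\theta$ is at most $(\lambda+\varepsilon)\delta/(\lambda+3\varepsilon)\le(1-2\varepsilon)\delta$.

Run Round$(z,\beta)$. By Lemma 2 and Markov's inequality, the probability that a further $\varepsilon\delta$ fraction of some sample is unprotected is at most $m\eta/(\varepsilon\delta)=\varepsilon/4$. By (1), the error is at most $(1+\varepsilon)\beta(e\cdot z)$ with probability at least $\varepsilon/2$.

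So with probability at least $\varepsilon/4$, the cut meets this error bound and all its empirical failure rates are at most $(1-\varepsilon)\delta$. Both properties can be checked, and $O(\varepsilon^{-1}\ln(2/p))$ trials find such a cut with probability $1-p/2$. Its true failure rates are at most $\delta$. The stated ratio follows from (3). ∎

### C. Comparison to exact $k^m$-anonymity

With $X=\Omega$, $q_x=1$ and $\beta=m$, Lemma 2 always yields a $k^m$-anonymous cut, of expected error at most $m$ times the optimum.

This ratio is best possible for fixed $m\ge2$. Take an $m$-uniform hypergraph. Give each vertex $a$ two items $a^0,a^1$ of error $0$ under a parent of error $1$, and give the root a prohibitive error. For each edge $E$, include the record $\{a^0:a\in E\}$ once. Also include, twice each, the $m$ records obtained from it by changing one superscript. A cut other than the root is $2^m$-anonymous exactly when the merged pairs form a vertex cover. Hence the ratio $m-\varepsilon$ is NP-hard by [14], [21].

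## VI. LOWER BOUNDS

**Theorem 3** *Assume the Unique Games Theorem stated below. For every $\varepsilon>0$ there is $c_\varepsilon$ with the following property. Fix $m$ and $1/2\le\sigma<1$ with $m/L\ge c_\varepsilon$. For $k=2$ and additive errors that vanish on the leaves of the hierarchy, it is NP-hard to distinguish these cases:*

- *(Yes) Some $k^m$-anonymous cut has error at most $(1+\varepsilon)/\rho$.*
- *(No) Every random cut that protects a uniform member of $\Omega_m$ with probability at least $\sigma$ has expected error at least $(1-\varepsilon)\sigma$.*

In the Yes case, using that cut with probability $\sigma$ and the leaves otherwise shows $\mathrm{OPT}_\sigma\le\sigma(1+\varepsilon)/\rho$. In the No case, $\mathrm{OPT}_\sigma\ge(1-\varepsilon)\sigma$. So Theorem 1 is asymptotically optimal. Likewise, Theorem 2 is asymptotically optimal up to the factor $1/(\sigma(1-\lambda))$. This factor is below $1.13$ when we guarantee $0.99$ and compare with the optimum for $0.999$.

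The errors in our instances are bounded by a constant, so expected errors can be estimated by repeated runs. These conclusions therefore cover randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

A *unique game* is a bipartite graph with a permutation $\pi$ of $[N]$ on each edge $(v,u)$. A labelling of the vertices by $[N]$ satisfies the edge if $\pi$ sends the label of $v$ to that of $u$.

**Unique Games Theorem ([21], conjectured in [12])** *For every $\zeta\in(0,1/2)$ there is $N$ such that it is NP-hard to distinguish games in which a $1-\zeta$ fraction of the edges can be satisfied from games in which at most a $\zeta$ fraction can.*

We may assume that all left vertices $v$ have the same degree [14]. Sections VI-A to VI-C prove Theorem 3 with $O(\varepsilon)$ in place of $\varepsilon$, for small $\varepsilon$. Their notation is independent of Section IV.

### A. The gadget

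Choose $h$ with $(h!)^{1/h}/h\le e^{-(1-\varepsilon)}$, and let $\Sigma=\{0,\dots,h\}$ be the set of *levels*. Let $w$ be the least multiple of $h$ with $(1-3\varepsilon)w\ge\ln(m/L)$. Take a prime $Q\in[w^6,2w^6]$ and put
$$b=\Big\lfloor\frac{m-4}{wQ}\Big\rfloor,\qquad M=bwQ,\qquad\kappa=\frac1{b-1}.$$
When $c_\varepsilon$ is large, $w$ is large and $m$ is at least exponential in $w$. Hence
$$\kappa\le\frac{1}{w^2h},\qquad \frac{\kappa}{Q}\le(1+\varepsilon)\frac wm,\qquad\frac wm\le\frac{1+O(\varepsilon)}{\rho}.\tag{7}$$

Split $M$ positions into $b$ *blocks*, each a copy of $[w]\times\mathbb F_Q$. A block has $Q^2$ *lines* $\{(j,c_0+c_1j):j\in[w]\}$. Each position lies on $Q$ lines, and two positions of a block with different $j$ lie on exactly one.

Call a map $[w]\to[h]$ *balanced* if it takes each value $w/h$ times. For all $j\ne j'$ and $\ell,\ell'\in[h]$, choose a balanced map with $j\mapsto\ell$ and $j'\mapsto\ell'$. Let the multiset $\mathcal L$ consist of these maps under all $h$ cyclic shifts of their values. Then $|\mathcal L|\le w^2h^3$, and a random member is uniform at each $j$.

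A *demand* is a vector in $\Sigma^M$ that follows a member of $\mathcal L$ along one line of one block and is zero elsewhere. A vector is *accepted* if it dominates some demand coordinatewise. We use three distributions.

**The distribution $\mathcal D_1$ on $\Sigma^M$.** With probability $\kappa^2$ all blocks are active. Otherwise one uniformly chosen block is active. Each active block independently receives a uniform line and a uniform member of $\mathcal L$, and all other entries are zero. Every outcome is accepted.

A block is active with probability $\kappa^2+(1-\kappa^2)/b=\kappa$, so any two blocks are independent. Each position has the law $P$ with $P(\ell)=\kappa/(Qh)$ for $\ell\ge1$.

**The distribution $\mathcal D_2$ on $\Sigma^M$.** Each block has the same law as in $\mathcal D_1$, but the blocks are fully independent. Thus $\mathcal D_1$ and $\mathcal D_2$ have the same pairwise marginals.

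**The distribution $\mathcal D_3$ on $\Sigma^w$.** Let $P_{jj'}$ be the joint law under $\mathcal D_2$ of two positions on a line. For $\ell,\ell'\ge1$, using (7),
$$P_{jj'}(\ell,\ell')\ge\frac{\kappa}{Q^2w^2h^3}\ge P(\ell)P(\ell'),$$
$$P_{jj'}(\ell,0)=P_{jj'}(0,\ell)=(1-1/Q)P(\ell),\qquad P_{jj'}(0,0)=1-\frac{2\kappa}Q+\frac{\kappa}{Q^2}\ge P(0)^2 .$$
Therefore $P_{jj'}=(1-1/Q)\,P\otimes P+C_{jj'}/Q$ for some coupling $C_{jj'}$ of $P$ with itself.

To sample $\mathcal D_3$, let each $j\in[w]$ independently name at most one other index, choosing each with probability $Q^{-1/2}$. Two indices that name each other are sampled from $C_{jj'}$. All remaining indices are sampled independently from $P$. Then $\mathcal D_3$ has the same pairwise marginals as $\mathcal D_2$ restricted to a line.

We say that strings $X_1,X_2,\dots\in\Sigma^N$ are *drawn from* $\mathcal D$ if their $N$ columns $(X_{1,r},X_{2,r},\dots)$ are independent samples of $\mathcal D$. Norms and means of functions on $\Sigma^N$ are taken under $P^N$.

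**Lemma 3** *If $X_1,\dots,X_w$ are drawn from $\mathcal D_3$ and $f_j:\Sigma^N\to[0,1]$, then $\mathbb E\prod_jf_j(X_j)\le\prod_j(\mathbb Ef_j+1/w)$.*

*Proof:* Condition on the names in all columns and average out the unpaired entries. What remains is a product of $w$ functions of independent pair variables, each of which is read by two of the functions. By Finner's inequality [9], the expectation of such a product is at most the product of the $L^2$ norms.

Let $J_j$ be the set of columns in which $j$ names someone. It contains the columns in which $j$ is paired, so the $j$-th norm is at most $\|\mathbb E[f_j\mid X_{j,J_j}]\|_2$. The sets $J_j$ are independent of each other, and each contains every column independently with probability at most $wQ^{-1/2}\le w^{-2}$. The orthogonal decomposition of $f_j$ then gives
$$\mathbb E_{J_j}\|\mathbb E[f_j\mid X_{j,J_j}]\|_2^2\le(\mathbb Ef_j)^2+w^{-2}.$$
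Averaging over the names and applying Jensen's inequality to each factor proves the lemma. ∎

Let $T_\gamma$ be the operator that resamples each coordinate from $P$ with probability $\gamma$. Let $\mathrm{Inf}_r(f)=\|f-\mathbb E_rf\|_2^2$, where $\mathbb E_r$ averages over coordinate $r$. Influences are convex in $f$, and $\sum_r\mathrm{Inf}_r(T_\gamma f)\le1/\gamma$ for $f$ with values in $[0,1]$ [20]. The next lemma is a standard form of the invariance principle [18]. We prove it in the appendix.

**Lemma 4** *There is $c=c(P,\gamma)>0$ with the following property. Take at most $M$ functions $f_i:\Sigma^N\to[0,1]$, each with total influence at most $1/\gamma$ and all influences at most $\tau$. Take two distributions with marginals $P$ and equal pairwise marginals. Then the values of $\mathbb E\prod_iT_\gamma f_i(X_i)$ for strings drawn from the two differ by at most $2^{M+1}M\tau^{c}/\gamma$.*

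### B. From unique games to constraints

Choose a rational $\gamma>0$ with $3\gamma M\lceil1/\delta\rceil\le\varepsilon w/m$, and put $\xi=\min(e^{-w},\varepsilon\delta/4)$. Choose $\tau$ so that $(h+1)^M$ times the bound in Lemma 4 is at most $\xi$. Finally take a unique game with
$$\zeta\le\min\{\gamma,\ \xi\gamma\tau^2/(4(h+1))\}.$$

The *variables* are the pairs $(u,x)$ with $u$ a right vertex and $x\in\Sigma^N$. The weight of $(u,x)$ is $P^N(x)$ times the fraction of edges at $u$. An assignment $\phi$ gives each variable a level. Level $\ell$ costs the weight of the variable times $\sum_{j=1}^{\ell}1/(h-j+1)$.

A random *constraint* is generated as follows.

1. Pick a uniform left vertex $v$ and draw $X_1,\dots,X_M$ from $\mathcal D_1$.
2. For each $i$ independently, pick an edge $(v,u_i)$. Apply the $\gamma$-noise twice to $X_i$, and permute its coordinates by the permutation of that edge. Call the result $x_i$.
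3. The constraint is satisfied if $Y=(\phi(u_i,x_i))_{i\le M}$ is accepted.

All probabilities have a common denominator of polynomial magnitude. We may therefore regard the constraints as a list of $S$ equally likely entries, with $S$ polynomial. Any entry may also be *waived* at cost $\lceil1/\delta\rceil/S$.

**Lemma 5** *In the Yes case of the game, all constraints can be satisfied or waived at total cost at most $(1+2\varepsilon)w/m$. In the No case, any solution of total cost $C$ leaves at least a $(1-C)\delta^\varepsilon-2\xi$ fraction neither satisfied nor waived.*

*Proof:* In the Yes case, let $\phi(u,x)$ be the entry of $x$ at the label of $u$. The variables of level at least $\ell\ge1$ have weight $(h-\ell+1)\kappa/(Qh)$, so the cost is $\kappa/Q\le(1+\varepsilon)w/m$. A constraint is satisfied if its $M$ edges are satisfied and the noise spares the column indexed by the label of $v$. So at most an $M(\zeta+2\gamma)$ fraction is violated. Waiving these costs at most $\varepsilon w/m$.

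In the No case, fix $\phi$. Let $f_{v,\ell}$ be the average, over the edges $(v,u)$, of $T_\gamma\mathbf 1[\phi(u,\cdot)=\ell]$ composed with the permutation of the edge. Given $v$ and the strings $X_i$, the entries of $Y$ are independent and $\Pr[Y_i=\ell]=T_\gamma f_{v,\ell}(X_i)$.

Call $v$ *bad* if $\mathrm{Inf}_r(f_{v,\ell})>\tau$ for some $r$ and $\ell$, and give it such an $r$ as its label. Give each $u$ a random label among the coordinates that have influence at least $\tau/2$ on some $T_\gamma\mathbf 1[\phi(u,\cdot)=\ell]$. There are at most $2(h+1)/(\gamma\tau)$ of these. By convexity, at least a $\tau/2$ fraction of the edges at a bad vertex send its label into this list. So the labelling satisfies an expected fraction at least $\Pr[v\text{ bad}]\cdot\gamma\tau^2/(4(h+1))$ of the edges. It follows that $\Pr[v\text{ bad}]\le\xi$.

Put $p_\ell=\Pr[Y_i\ge\ell\mid v]$, which does not depend on $i$, and $A(v)=\sum_{\ell=1}^hp_\ell/(h-\ell+1)$. The cost of $\phi$ is $C_1=\mathbb E_vA(v)$. Hence at least a $1-C_1-\xi$ fraction of the vertices $v$ are not bad and have $A(v)\le1$. Fix such a $v$.

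By Lemma 4, replacing the column distribution by one with the same pairwise marginals changes the probability of any event about $Y$ by at most $\xi$. Fix a demand $s$, and replace $\mathcal D_2$ by $\mathcal D_3$ on its line. Since $s$ is balanced, Lemma 3 gives
$$\Pr_{\mathcal D_2}[Y\ge s]-\xi\le\prod_{\ell=1}^h\Big(p_\ell+\frac1w\Big)^{w/h}\le\Big(\frac{(h!)^{1/h}}{h}\Big(A(v)+\frac hw\Big)\Big)^w\le e^{h-(1-\varepsilon)w}.$$
The middle step is the AM–GM inequality for the numbers $(p_\ell+1/w)/(h-\ell+1)$.

A block has at most $4w^{14}h^3$ demands. For large $w$, one of them is dominated with probability at most $e^{-(1-2\varepsilon)w}$. Under $\mathcal D_2$ the blocks are independent, so $Y$ is rejected with probability at least
$$\exp\big(-2me^{-(1-2\varepsilon)w}\big)\ge\exp\big(-2Le^{-\varepsilon w}\big)\ge\delta^\varepsilon .$$
Under $\mathcal D_1$ it is therefore rejected with probability at least $\delta^\varepsilon-\xi$.

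Averaging over $v$, at least a $(1-C_1)\delta^\varepsilon-2\xi$ fraction of the constraints is violated. The waivers remove a fraction at most $(C-C_1)\delta\le(C-C_1)\delta^\varepsilon$. ∎

### C. From constraints to a dataset

*Proof of Theorem 3:* All leaves have error zero. The root has error $h+\lceil1/\delta\rceil$, and the following structures hang from it.

- Each variable $a$ has items $a^0,\dots,a^h$ and nested nodes $\{a^0,\dots,a^\ell\}$. The error of the $\ell$-th node is the cost of giving $a$ level $\ell$.
- Each constraint $c$ has a *tag* $c^*$, which is a child of the root. It also has items $c^0,c^1$, whose parent has the waiving cost as its error.
- Padding items $o_1,\dots,o_m$ share a parent of error zero.

The *main record* of $c$ contains $c^*$, $c^0$, and $a^0$ for each variable $a$ of $c$. It is filled to size $m$ with $o_1,o_2,\dots$. The constraint $c$ also has the following *decoy* records, each listed twice.

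- For each demand $s$, a decoy contains $c^*,c^0,o_1$ and $a^{s(a)}$ for each variable $a$ of $c$. Here $s(a)$ is the largest entry of $s$ at a position occupied by $a$.
- One more decoy contains $c^*,c^1,o_1$ and $a^0$ for each variable $a$ of $c$.

Decoys have at most $M+3<m$ items, so $\Omega_m$ consists of the $S$ main records.

A cut other than the root defines a solution. It gives $a$ the level $\ell$ with $R(a^0)=\{a^0,\dots,a^\ell\}$, and it waives $c$ if $c^0$ and $c^1$ are merged. The cost of this solution equals the error of the cut.

Because of the tag, the only other records that can match the main record of $c$ are its own decoys. So that record is protected only if $c$ is satisfied or waived. The converse holds when the padding is merged. Subsets of protected itemsets are protected, and so are all subsets of decoys.

In the Yes case, Lemma 5 and (7) thus give a $2^m$-anonymous cut of error at most $(1+O(\varepsilon))/\rho$.

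In the No case, every cut $R$ fails on at least a $(1-\mathrm{err}(R))\delta^\varepsilon-2\xi$ fraction of $\Omega_m$. For the root this holds trivially. A random cut that fails with probability at most $\delta$ therefore has
$$\mathbb E\,\mathrm{err}(R)\ge1-\delta^{1-\varepsilon}-2\xi/\delta\ge(1-\varepsilon)\sigma-\varepsilon/2\ge(1-2\varepsilon)\sigma,$$
where we used $\delta^{1-\varepsilon}\le(1-\varepsilon)\delta+\varepsilon$. ∎

### D. Contiguous regions without a hierarchy

The experiments of [1] allow every partition of the towers into contiguous unions of Voronoi cells. The error is the average distance from a visit to the centroid of its region.

**Theorem 4** *For every $\sigma\in(0,1]$, every large enough fixed $m$ and every $\varepsilon>0$, it is NP-hard to approximate the least error in this setting within $n^{1-\varepsilon}$. This holds for $k=2$ and collinear towers, both for Definition 1 with uniform priors and for Definition 2.*

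*Proof:* By the PCP theorem [3] and repetition, there is a constant $M$ for which it is NP-hard to tell whether a list of $S$ Boolean constraints of arity $M$ is satisfiable or at most a $\sigma/2$ fraction of it is. Let $m\ge M+3$ and let $W$ be a large power of $S$. We use total distance in place of average distance, which does not affect ratios.

Place the following groups of towers on a line, at distance at least $W$ from each other:

- for each variable $a$, towers $a^0,a,a^1$ at positions $p_a-1,\ p_a,\ p_a+1$;
- for each constraint, one tag;
- padding towers $o_1,\dots,o_m$ in a unit interval.

Add close pairs of unvisited towers to create Voronoi boundaries at $p_a\pm2$ and $p_a\pm1/W$, and at distance $1$ on both sides of each tag and of the padding interval.

Include $W$ copies of each of the records $\{a^0\}$ and $\{a^1\}$. The main record of a constraint contains its tag and the middle towers of its variables, padded to size $m$. For each satisfying assignment $s$ of the constraint, include twice the decoy consisting of the tag, $o_1$ and the towers $a^{s(a)}$. Again $\Omega_m$ consists of the main records.

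Suppose the instance is satisfiable. Split $[p_a-2,p_a+2]$ at $p_a\pm1/W$ so that $a$ joins the tower of its value. Give each tag and the padding their bounded regions. This partition is $2^m$-anonymous. Every $a^0$ and $a^1$ is within $1/W$ of its centroid, so the total distance is $O(S)$.

Conversely, a partition of total distance below $W$ cannot join visited towers of different groups, and it cannot join $a^0$ with $a^1$. It thus defines an assignment, and it protects only main records of satisfied constraints. In the No case, any random partition with success probability $\sigma$ must therefore have total distance at least $W$ with probability at least $\sigma/2$.

The gap is $\Omega(W/S)$ and $n=O(WS)$, so the gap exceeds $n^{1-\varepsilon}$ when $W$ is a large enough power of $S$. ∎

## VII. CONCLUSION

Over a hierarchy with additive error, and given the Unique Games Theorem, prior-free probabilistic $k^m$-anonymization has approximation threshold $(1+o(1))\,m/\ln(m/L)$, while exact anonymization has threshold $m$. The same rounding gives a utility guarantee in time polynomial in $m$ for the sampled priors of [1], against a slightly stricter optimum. For unrestricted contiguous regions, no comparable worst-case guarantee is possible.

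The gain over $m$ is asymptotic, and for values such as $m\le11$ our bounds give a ratio of about $m$. Our algorithms are polynomial but not linear in the number of records, and we have not evaluated them on data. We also leave open the exact dependence on $\lambda$ and $\sigma$ in Theorem 2.

## APPENDIX

*Proof of Lemma 4:* The general hypercontractivity theorem [20, Chapter 10] states that $\|T_\gamma f\|_q\le\|f\|_2$ whenever $q>2$ and $1-\gamma\le(\min_\ell P(\ell))^{1/2-1/q}/\sqrt{q-1}$. This condition holds for $q=2+2c$ with some $0<c\le1/2$.

Change the distribution one column at a time. In every hybrid, each $X_i$ has law $P^N$. At column $r$, write $T_\gamma f_i=\mathbb E_rT_\gamma f_i+d_i$, where $d_i=T_\gamma(f_i-\mathbb E_rf_i)$ and $|d_i|\le1$. Expand the product.

A term with at most two factors $d_i$ depends on at most two entries of column $r$, so its expectation does not change. Each of the other terms, of which there are fewer than $2^M$, is at most $\sum_i|d_i|^3$ in absolute value. Moreover,
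$$\mathbb E|d_i|^3\le\mathbb E|d_i|^{2+2c}\le\mathrm{Inf}_r(f_i)^{1+c}\le\tau^c\,\mathrm{Inf}_r(f_i).$$
The change at column $r$ is thus at most $2^{M+1}\tau^c\sum_i\mathrm{Inf}_r(f_i)$. Summing over $r$ gives the bound. ∎
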